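\documentclass{scrarticle}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hatL}{\hat{\mathfrak{L}}}
\newcommand{\hatLg}{\hat{\mathfrak{L}}^{(\gamma)}}
\newcommand{\hatP}{\hat P^{(\gamma)}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\let\phi\varphi
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the $O(n^2)$ relaxation bound for
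self-repellent random walks with refreshment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the self-repellent random walk on $\Z_n$ together with its local
time, the position of the walker being resampled uniformly at rate $\gamma$.
A theorem of Eberle and L\"orler states that, after a delay of order $n$, this
process converges in $L^2$ with inverse rate $O(\gamma n^3+\gamma^{-1}n)$.
We give a short, self-contained proof based on Gaussian integration by parts,
Hermite polynomials and the Cauchy--Schwarz inequality. Instead of invoking a
flow Poincar\'e inequality and the space-time divergence lemma behind it, we
differentiate one scalar function of time. The argument also closes a gap. We
show by an example that a second-order estimate in the original proof fails for
large $n$, and we avoid this estimate by using the energy dissipated in the
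self-repellent jumps.
\end{abstract}

\section{Introduction}

The purpose of this paper is to give an elementary proof of the main result of
Eberle and L\"orler \cite[Theorem~6]{EL25}, an upper bound on the relaxation
time of a self-repellent random walk and its local time. The main ingredient is
an explicit, time-independent solution of a divergence equation for the
invariant Gaussian measure. Testing the backward equation against this solution
over a time interval of length $n$ gives the theorem. No result from \cite{EL25}
or from the theory of hypocoercivity is assumed.

\subsection{The walk and its local time}

Let $n\geq2$, with all indices taken in $\Z_n$. For $a\in\R^n$ we write
$a_i'=a_{i+1}-a_i$ and $(\Delta_na)_i=a_i'-a_{i-1}'$. Primes always denote these
increments, dots denote time derivatives, and $x_\pm=\max(\pm x,0)$. Set
$\one=(1,\dots,1)$ and
\[
  \cS=\{\ell\in\R^n:\ell\cdot\one=0\},\qquad
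  \mu(\diff\ell)\propto e^{-|\ell'|^2/2}\diff\ell\ \text{ on }\cS,\qquad
  \hat\mu=\mu\otimes\mathrm{Unif}(\Z_n).
\]
We denote by $\partial_a$ the derivative along the orthogonal projection of
$a\in\R^n$ onto $\cS$, and put $\partial_i=\partial_{e_i}$. The gradient
$\nabla g=(\partial_ig)_i$ takes values in $\cS$. The adjoints in $L^2(\mu)$ are
\begin{equation}\label{eq:adjoint}
  \partial_a^*=-\partial_a+a'\cdot\ell',\qquad
  \partial_i^*=-\partial_i+\ell_{i-1}'-\ell_i',\qquad
  \nabla^*\phi=\sum_i\partial_i^*\phi_i .
\end{equation}

Self-repellent walks go back to Amit, Parisi and Peliti \cite{APP83}, and in
continuous time to T\'oth and Vet\H{o} \cite{TV11}. The version studied in
\cite{EL25} is a Markov process on $\cS\times\Z_n$. While the walker is at $i$,
the centred local time $\ell$ moves with velocity $\tilde e_i=e_i-\one/n$. The
walker jumps to $i+1$ at rate $(\ell_i')_-$, to $i-1$ at rate $(\ell_{i-1}')_+$,
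and to a uniformly chosen site at rate $\gamma>0$. We regard functions on
$\cS\times\Z_n$ as vector fields $f=(f_i)\colon\cS\to\R^n$. The transition
semigroup $(\hatP_t)$ then has generator $\hatLg=\hatL+\gamma(\Pi-I)$, where
\[
  (\hatL f)_i=\partial_if_i+(\ell_i')_-f_i'-(\ell_{i-1}')_+f_{i-1}',\qquad
  (\Pi f)_i=\frac1n\sum_jf_j .
\]
The symbols $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ refer to $L^2(\mu)$,
with summation over the components of vectors and matrices. In particular,
$\norm{f}^2=n\norm{f}_{L^2(\hat\mu)}^2$. Let $\cC$ be the space of compactly
supported Lipschitz vector fields, and let
\[
  \cD(w)=\sum_i\int|\ell_i'|\,(w_i')^2\diff\mu .
\]
We recall the basic properties of the process, compare \cite[Lemma~1]{EL25}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item Let $w\in\cC$, and let $\phi$ be polynomial or in $\cC$. Then
\begin{equation}\label{eq:form}
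  \langle\hatL w,\phi\rangle
  =\sum_i\langle w_i,\partial_i^*\phi_i\rangle
   +\sum_i\big\langle w_i',(\ell_i')_-\phi_i-(\ell_i')_+\phi_{i+1}\big\rangle
  =\langle w,\hatL^*\phi\rangle,
\end{equation}
where
\begin{equation}\label{eq:Lstar}
  (\hatL^*\phi)_i=-\partial_i\phi_i+(\ell_i')_+\phi_i'-(\ell_{i-1}')_-\phi_{i-1}' .
\end{equation}
Moreover, $2\langle\hatL w,w\rangle=-\cD(w)$.
\item If $f(0)\in\cC$, then on bounded time intervals $f(t)=\hatP_tf(0)$ is
compactly supported and Lipschitz in $(t,\ell)$, and $\dot f=\hatLg f$ almost
everywhere. The measure $\hat\mu$ is invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first equality in \eqref{eq:form} is an integration by parts and an
index shift. For the second, insert \eqref{eq:adjoint} and collect the terms
containing $\ell_i'$:
\[
  \ell_i'(w_{i+1}\phi_{i+1}-w_i\phi_i)
  +w_i'\big((\ell_i')_-\phi_i-(\ell_i')_+\phi_{i+1}\big)
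  =\big((\ell_i')_+w_i-(\ell_i')_-w_{i+1}\big)\phi_i' .
\]
The last claim follows from
$(\hatL w+\hatL^*w)_i=|\ell_i'|w_i'-|\ell_{i-1}'|w_{i-1}'$.

(ii) Since $\ell$ has speed at most one, the process does not explode, and the
bounded function $f(t)$ is supported within distance $t$ of the support of
$f(0)$. Conditioning on the first jump gives the backward equation along
characteristics,
\[
  f_i(t,\ell)=f_i(0,\ell+t\tilde e_i)
  +\int_0^t(\mathfrak Jf)_i\big(s,\ell+(t-s)\tilde e_i\big)\diff s ,
\]
where the rate matrix $\mathfrak J(\ell)$ of the jumps is Lipschitz in $\ell$.
Gr\"onwall's inequality for $\sup_\ell|f(t,\ell+h)-f(t,\ell)|$ shows that $f$ is
Lipschitz in $\ell$. By the same equation it is then Lipschitz in $t$, and
$\dot f=\hatLg f$ almost everywhere. Finally, $\int f(t)\diff\hat\mu$ is
constant because $\hatL^*\one=0$.
\end{proof}

\subsection{The underlying Ornstein--Uhlenbeck operator}

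Let $K=\nabla^*\nabla$. The operator $-K/(2n)$ generates the discrete stochastic
heat equation, of which the walk is a second-order lift
\cite[Theorem~3]{EL25}. We only need its eigenfunctions. Choose an orthonormal
basis $\xi_1,\dots,\xi_{n-1}$ of $\cS$ with $-\Delta_n\xi_k=\lambda_k\xi_k$,
where $\lambda_k=4\sin^2(\pi k/n)\geq16/n^2$. In particular,
\begin{equation}\label{eq:poincare}
  |a|\leq\frac n4\,|a'|\qquad\text{for all }a\in\cS .
\end{equation}
Under $\mu$, the coordinates $x_k=\sqrt{\lambda_k}\,\xi_k\cdot\ell$ are
independent standard normal variables. The products
$H_\alpha=\prod_kh_{\alpha_k}(x_k)$ of normalised Hermite polynomials therefore
form an orthonormal basis of $L^2(\mu)$, and
\begin{equation}\label{eq:hermite}
  \partial_{\xi_k}^*\partial_{\xi_k}H_\alpha=\lambda_k\alpha_kH_\alpha,\qquad
  KH_\alpha=(\lambda\cdot\alpha)H_\alpha .
\end{equation}
Negative powers of $K$ are taken on the space $L_0^2(\mu)$ of functions with
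mean zero.

\subsection{The bound on the relaxation time}

The following is Theorem~6 of \cite{EL25}, with delay $T=n$.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that for all $n\geq2$, $\gamma>0$,
$t\geq0$ and $f\in L_0^2(\hat\mu)$,
\begin{equation}\label{eq:main}
  \norm{\hatP_tf}_{L^2(\hat\mu)}\leq e^{-\nu(t-n)}\norm{f}_{L^2(\hat\mu)},
  \qquad\text{where}\quad\nu=\frac{c}{\gamma n^3+\gamma^{-1}n}.
\end{equation}
Hence the $L^2$-relaxation time is at most $n+\nu^{-1}$, which is $O(n^2)$ when
$\gamma\propto n^{-1}$.
\end{theorem}

The proof is given in Section~\ref{sec:convergence}.

\begin{remark}[Comparison with earlier arguments]
In \cite{EL25}, the theorem is deduced from the flow Poincar\'e inequality of
\cite{EGHLM25}, which rests on a space-time divergence lemma in the tradition of
\cite{AAMN24,CLW23}. Its hypotheses are checked through an estimate that reads,
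in our normalisation,
\begin{equation}\label{eq:false}
  \norm{\hatL^*\nabla g}^2\leq15\,\norm{Kg}^2 .
\end{equation}
We show in Section~\ref{ssec:example} that \eqref{eq:false} does not hold with
any constant independent of $n$. Thus the argument of \cite{EL25} has a gap,
although its conclusion is correct.

Two simpler alternatives to the divergence lemma have appeared since: the
modified norm of Fan, Li and Lu \cite{FLL26} for Langevin dynamics, and the
singular value gap approach of \cite{EL26}. Both rely on a bound of the same
type as \eqref{eq:false}. Moreover, their prefactors would correspond here to
delays of order $n^{3/2}$ and $\nu^{-1}$, respectively, instead of $n$.

Below, the general theory is replaced by the half-page proof of
Proposition~\ref{prop:criterion}. The estimate specific to the model is split
into two cases, which is what closes the gap. We do not treat the variant with
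nearest-neighbour refreshment, \cite[Theorem~7]{EL25}.
\end{remark}

\begin{remark}[Origin of the ideas]
Differentiating a cross term between the averaged and the fluctuating part of a
solution is the method of H\'erau \cite{Her06} and of Dolbeault, Mouhot and
Schmeiser \cite{DMS15}. The field $\nabla K^{-1}v$ that we use at high
frequencies corresponds to the unshifted corrector of \cite{FLL26}. Working on a
time window follows \cite{AAMN24,CLW23,EGHLM25}, and cutting off a multiplier in
time is a familiar device from observability estimates for waves. Gaussian chaos
expansions and resolvent bounds were applied to self-repelling processes by
Tarr\`es, T\'oth and Valk\'o \cite{TTV12}. Lemma~\ref{lem:bochner} with $G=I$
and Lemma~\ref{lem:slope}(i) are versions of \cite[Lemmas~11 and~12]{EL25}. What
we add is the choice \eqref{eq:R} of the corrector, its estimate by means of
$\cD$, and the observation that a time cutoff then gives the delay $n$ directly.
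\end{remark}

\section{Consequence for Event Chain Monte Carlo}

If $\ell_i$ is read as the displacement of the $i$-th particle and the walker as
the label of the moving particle, the process is the Event Chain Monte Carlo
algorithm \cite{BKW09} for the harmonic chain, see \cite{Mag24} and
\cite[Section~2]{EL25}. In stationarity, events occur at mean rate
$\gamma+\int|\ell_i'|\diff\mu\leq\gamma+1$. By Theorem~\ref{thm:main}, for
$\gamma=1/n$ one relaxation time therefore takes $O(n^2)$ events on average.
This is the bound needed for the comparison with Hamiltonian Monte Carlo in
\cite[Corollary~9]{EL25}.

\section{Exponential convergence}\label{sec:convergence}

We first reduce Theorem~\ref{thm:main} to the construction of a right inverse of
$\nabla^*$. The notation $\lesssim$ hides universal constants only.

\begin{proposition}\label{prop:criterion}
Let $A\geq1$, and let $R$ be a linear map from $L_0^2(\mu)$ to square-integrable
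vector fields with values in $\cS$. Suppose that for all $v\in L_0^2(\mu)$,
\begin{enumerate}[(i)]
\item $\langle\nabla g,Rv\rangle=\langle g,v\rangle$ for all compactly supported
Lipschitz functions $g$;
\item $\norm{Rv}\leq n\min\big(\norm{v},\norm{K^{-1/2}v}\big)$;
\item $|\langle\hatL w,Rv\rangle|\leq
A\big(\norm{w}+\sqrt{n\cD(w)}\big)\norm{v}$ for all $w\in\cC$.
\end{enumerate}
Then \eqref{eq:main} holds with a constant $c>0$ depending only on $A$.
\end{proposition}

\begin{proof}
By density, it suffices to consider $f(t)=\hatP_tf(0)$ with $f(0)\in\cC$ of mean
zero. Write $f=u\one+w$, where $u\one=\Pi f$. Then $u\in L_0^2(\mu)$,
$w\in\cC$, and $\dot f=\nabla u+\hatL w-\gamma w$ for almost every $t$. By
Lemma~\ref{lem:basic}, the energy
$E=\norm{f}_{L^2(\hat\mu)}^2=\norm{u}^2+\norm{w}^2/n$ satisfies
$-n\dot E=2\gamma\norm{w}^2+\cD(w)$. With
$\tau=\gamma n^3+\gamma^{-1}n\geq2n^2$, this implies
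\begin{equation}\label{eq:energy}
  (1+\gamma^2n^2)\norm{w}^2+n\cD(w)\leq-\tau\dot E .
\end{equation}
For a polynomial $g$ we have $\hatL^*(g\one)=-\nabla g$, and hence
$n\langle\dot u,g\rangle=-\langle w,\nabla g\rangle\leq\norm{w}\norm{K^{1/2}g}$.
Thus $n\norm{K^{-1/2}\dot u}\leq\norm{w}$, and (ii) gives
$\norm{R\dot u}\leq\norm{w}$.

Now let $\Phi=\langle f,Ru\rangle$. Since $R$ produces fields orthogonal to
$\one$, we have $\Phi=\langle w,Ru\rangle$. By (ii) and (i),
\[
  |\Phi|\leq n\norm{w}\norm{u},\qquad
  \dot\Phi=\norm{u}^2+\langle\hatL w,Ru\rangle-\gamma\Phi+\langle w,R\dot u\rangle .
\]
Put $\chi(t)=\sin(\pi t/n)$ and $b=(A+\gamma n+2\pi)\norm{w}+A\sqrt{n\cD(w)}$.
On $[0,n]$, assumption (iii) and $|\dot\chi|\leq\pi/n$ yield
\[
  \frac{\diff}{\diff t}(\chi^2\Phi)
  \geq\chi^2\norm{u}^2-\chi\norm{u}\,b-\norm{w}^2
  \geq\frac12\big(\chi^2E-b^2-3\norm{w}^2\big).
\]
The left-hand side has integral zero over $[0,n]$. As $E$ is non-increasing,
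\eqref{eq:energy} gives
\[
  \frac n2E(n)\leq\int_0^n\chi^2E\diff t
  \leq\int_0^n\big(b^2+3\norm{w}^2\big)\diff t
  \lesssim A^2\tau\big(E(0)-E(n)\big).
\]
Therefore $(1+4\nu n)E(n)\leq E(0)$ with $\nu=c/\tau$, where $c\in(0,1/4]$
depends only on $A$. Since $4\nu n\leq1$, we get $E(n)\leq e^{-2\nu n}E(0)$.
Iteration and monotonicity show that
$E(t)\leq e^{-2\nu n\lfloor t/n\rfloor}E(0)\leq e^{-2\nu(t-n)}E(0)$.
\end{proof}

\subsection{Proof of the upper bound}\label{ssec:proof}

By \eqref{eq:adjoint}, $\partial_a\partial_b^*-\partial_b^*\partial_a=a'\cdot b'$
for $a,b\in\R^n$. Hence, for polynomials $g$ and $h$,
\begin{equation}\label{eq:ccr}
  \langle\partial_a^*g,\partial_b^*h\rangle
  =\langle\partial_bg,\partial_ah\rangle+(a'\cdot b')\langle g,h\rangle,
  \qquad\text{in particular}\quad
  \norm{\partial_i^*h}^2=\norm{\partial_ih}^2+2\norm{h}^2 .
\end{equation}
We need two consequences of this identity. The first is Bochner's formula.

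\begin{lemma}\label{lem:bochner}
If $G\in\R^{n\times n}$ is symmetric and positive definite, $g$ is a polynomial
and $\phi=G\nabla g$, then
\[
  \norm{\nabla^*\phi}^2=\norm{G^{1/2}(\nabla^2g)G^{1/2}}^2+\norm{\phi'}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ccr},
$\norm{\nabla^*\phi}^2
=\sum_{i,j}\langle\partial_j\phi_i,\partial_i\phi_j\rangle+\norm{\phi'}^2$.
The double sum is the integral of the trace of $(G\nabla^2g)^2$.
\end{proof}

Let $s_i\in\cS$ be the sawtooth vector with increment vector $e_i-\one/n$. Its
entries lie in $[-\frac12,\frac12]$, so $|s_i|\leq\sqrt n/2$ and
$|(s_i)'|\leq1$.

\begin{lemma}\label{lem:slope}
Let $h$ be a polynomial and $i\in\Z_n$.
\begin{enumerate}[(i)]
\item We have $\norm{\ell_i'h}\leq\norm{h}+2\norm{\partial_{s_i}h}
\leq\norm{h}+\sqrt n\,\norm{\nabla h}$.
\item If $\norm{\nabla h}\leq\norm{h}$, then
$\int_{\{|\ell_i'|<\delta\}}h^2\diff\mu\leq3\delta\norm{h}^2$ for all $\delta>0$.
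\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:adjoint}, $\ell_i'h=\partial_{s_i}h+\partial_{s_i}^*h$, and by
\eqref{eq:ccr}, $\norm{\partial_{s_i}^*h}\leq\norm{\partial_{s_i}h}+\norm{h}$.

(ii) The function $\theta=\max(-\delta,\min(\ell_i',\delta))$ satisfies
$\partial_i\theta=-1_{\{|\ell_i'|<\delta\}}$ almost everywhere. The integral
thus equals
$-\langle\theta,\partial_i^*(h^2)\rangle
=\langle\theta h,\partial_ih-\partial_i^*h\rangle$,
which is at most $(1+\sqrt3)\delta\norm{h}^2$ by \eqref{eq:ccr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:criterion}. Let
\[
  G=(n^{-1}I-\Delta_n)^{-1}\qquad\text{and}\qquad
  \cV=\operatorname{span}\{H_\alpha:\lambda\cdot\alpha\leq1\}.
\]
The space $\cV$ is closed under differentiation, which lowers $\alpha$, and
$\norm{\nabla h}\leq\norm{h}$ for $h\in\cV$. By \eqref{eq:hermite}, the operator
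$\nabla^*G\nabla=\sum_k(n^{-1}+\lambda_k)^{-1}\partial_{\xi_k}^*\partial_{\xi_k}$
is diagonal in the Hermite basis, with positive eigenvalues for $\alpha\neq0$.
We decompose a polynomial $v$ of mean zero as $v=v_\hi+v_\lo$ with
$v_\hi\perp\cV$ and $v_\lo\in\cV$, and define
\begin{equation}\label{eq:R}
  Rv=\nabla K^{-1}v_\hi+G\nabla(\nabla^*G\nabla)^{-1}v_\lo .
\end{equation}
This field takes values in $\cS$ and satisfies $\nabla^*Rv=v$, which is (i). By
\eqref{eq:poincare} and Lemma~\ref{lem:bochner},
\[
  \norm{Rv_\hi}=\norm{K^{-1/2}v_\hi}\leq\norm{v_\hi},\qquad
  \norm{Rv_\lo}\leq\frac n4\norm{v_\lo}\leq\frac n4\norm{K^{-1/2}v_\lo} .
\]
Since $1+n/4\leq n$, this gives (ii). In particular, $R$ extends continuously to
$L_0^2(\mu)$, and all three conditions pass to the limit. It remains to prove
(iii) with a universal constant. We may assume that $v$ is a polynomial with
$\norm{v}=1$, and that $v=v_\hi$ or $v=v_\lo$. Write $\phi=Rv$.

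\medskip\noindent\emph{High frequencies.}
Here $\norm{\phi}\leq1$, and $\sum_i\norm{\nabla\phi_i}^2\leq1$ by
Lemma~\ref{lem:bochner} for the identity matrix. Hence
$\sum_i\norm{\partial_i^*\phi_i}^2\leq3$ by \eqref{eq:ccr}. Also, by
Lemma~\ref{lem:slope}(i),
\[
  \sum_i\int|\ell_i'|(\phi_i^2+\phi_{i+1}^2)\diff\mu
  \leq2\sum_i\norm{\phi_i}\big(\norm{\phi_i}+\sqrt n\,\norm{\nabla\phi_i}\big)
  \leq2(1+\sqrt n)\leq4n .
\]
The Cauchy--Schwarz inequality in the middle expression of \eqref{eq:form} now
gives $|\langle\hatL w,\phi\rangle|\leq\sqrt3\norm{w}+2\sqrt{n\cD(w)}$.

\medskip\noindent\emph{Low frequencies.}
Here $\phi=G\nabla g$ with $g\in\cV$. For vectors $a$ and polynomials $h$, set
\[
  |a|_*^2=a\cdot G^{-1}a=\frac1n|a|^2+|a'|^2,\qquad
  [h]=\norm{G^{1/2}\nabla h},
\]
so that $\norm{\partial_ah}\leq|a|_*[h]$. The $i$-th row of the matrix
$B=G(\nabla^2g)G^{1/2}$ is $G^{1/2}\nabla\phi_i$. Summing $|\cdot|_*^2$ over the
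columns of $B$ and using Lemma~\ref{lem:bochner}, we obtain
\begin{equation}\label{eq:low}
  \sum_i\Big(\frac1n[\phi_i]^2+[\phi_i']^2\Big)=\norm{G^{-1/2}B}^2\leq1,
  \qquad\norm{\phi'}\leq1 .
\end{equation}
We estimate $\langle w,\hatL^*\phi\rangle$ by means of \eqref{eq:Lstar}. As
$|s_i|_*^2\leq5/4$, Lemma~\ref{lem:slope}(i) and \eqref{eq:low} give
$\sum_i\norm{\ell_i'\phi_i'}^2\lesssim1$. The two jump terms in \eqref{eq:Lstar}
therefore contribute $\lesssim\norm{w}$.

For the remaining term, let $G_i=Ge_i$. Since $\phi_i=\partial_{G_i}g$ and
$\nabla g=G^{-1}\phi$,
\[
  \partial_i\phi_i=\partial_{G_i}\partial_ig
  =\partial_{G_i}\big(n^{-1}\phi_i-\phi_i'+\phi_{i-1}'\big).
\]
With $z_i=\partial_{G_i}\phi_i'\in\cV$, summation by parts yields
\begin{equation}\label{eq:transport}
  \sum_i\langle w_i,\partial_i\phi_i\rangle
  =\frac1n\sum_i\langle w_i,\partial_{G_i}\phi_i\rangle
   +\sum_i\langle w_{i+1},\partial_{G_{i+1}-G_i}\phi_i'\rangle
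   +\langle w',z\rangle .
\end{equation}
In the inner product of $|\cdot|_*$, the vectors $G_{i+1}-G_i$ and $G_i$
represent the functionals $a\mapsto a_i'$ and $a\mapsto a_i$. We have
$|a_i'|\leq|a|_*$ and
\[
  a_i^2\leq\frac1n|a|^2+\sum_j|a_{j+1}^2-a_j^2|
  \leq\frac1n|a|^2+2|a||a'|\leq2\sqrt n\,|a|_*^2 ,
\]
so $|G_{i+1}-G_i|_*\leq1$ and $|G_i|_*^2\leq2\sqrt n$. By \eqref{eq:low}, the
first two terms on the right of \eqref{eq:transport} are thus bounded in
absolute value by $\sqrt2\,n^{-1/4}\norm{w}$ and $\norm{w}$, and
$\norm{z}^2\leq2\sqrt n$.

Finally, we split $\langle w_i',z_i\rangle$ according to whether $|\ell_i'|$ is
at least $\delta=n^{-1/2}$ or not. On the first set, $w_i'$ is controlled by
$\cD(w)$. On the second, Lemma~\ref{lem:slope}(ii) applies to $z_i\in\cV$. As
$\norm{w'}\leq2\norm{w}$,
\[
  |\langle w',z\rangle|
  \leq\Big(\sqrt{\cD(w)/\delta}+2\sqrt{3\delta}\,\norm{w}\Big)\norm{z}
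  \leq\sqrt{2n\cD(w)}+5\norm{w} .
\]
This proves (iii), and with it the theorem.
\end{proof}

\subsection{A counterexample to the second-order estimate}\label{ssec:example}

This subsection is not needed for Theorem~\ref{thm:main}. It explains why we do
not rely on \eqref{eq:false}. The derivation of that estimate in
\cite[Section~3.1]{EL25} uses the identity
$\partial_{u_i}\partial_{v_i}g=-\partial_i^2g$, where $v_i=e_i-e_{i-1}$ and
$u_i=\Delta_n^{-1}v_i$. The identity is obtained by shifting $i$ in one of two
terms. Such a shift is allowed in a sum over $i$, but the result is then applied
in a sum of squares.

\begin{proposition}
For even $n\geq4$, the polynomial $g=h_N(x_1)\,x_{n/2}$ with $N=n^2$ satisfies
\[
  \norm{Kg}\leq4\pi^2+4\qquad\text{and}\qquad
  \norm{\hatL^*\nabla g}\geq\sqrt{32n}-O(1).
\]
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:hermite}, since $\lambda_{n/2}=4$ and
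$\lambda_1\leq4\pi^2/n^2$. For the second, insert
\[
  \nabla g=h_N(x_1)\nabla x_{n/2}+\sqrt N\,h_{N-1}(x_1)\,x_{n/2}\nabla x_1
\]
into \eqref{eq:Lstar}. The field $(\partial_i^2g)_i$ has norm at most
$\norm{Kg}$ by Lemma~\ref{lem:bochner}. For the jump terms, recall that
$|\ell'|^2=\sum_kx_k^2$ and $\norm{x_1h_N(x_1)}^2=2N+1$. Since
$|(\nabla x_1)'|=\lambda_1$, the second summand of $\nabla g$ contributes a
field of norm at most
\[
  2\lambda_1\sqrt N\,\norm[\big]{|\ell'|\,h_{N-1}(x_1)\,x_{n/2}}
  =2\lambda_1\sqrt{N(2N+n-1)}=O(1).
\]
The increments of $\nabla x_{n/2}$ alternate between $\pm4n^{-1/2}$. The first
summand therefore contributes a field with components
$\pm4n^{-1/2}\big((\ell_i')_++(\ell_{i-1}')_-\big)h_N(x_1)$, whose squared norm
is at least
\[
  \frac{16}n\int|\ell'|^2h_N(x_1)^2\diff\mu\geq\frac{16}n(2N+1)\geq32n.\qedhere
\]
\end{proof}

Since $\Pi\hatL^*\nabla g=n^{-1}(Kg)\one$, the same lower bound holds for
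$(I-\Pi)\hatL^*\nabla g$. For even $n$, the constant $C_1$ in
\cite[Theorem~10(iii)]{EL25} is consequently at least of order $n$, rather than
$\sqrt n$. With such a constant, that theorem gives no bound better than
$O(n^{5/2})$ for the relaxation time.

\end{document}
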